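# Boundedness Thresholds for Semismooth Reformulations of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(z)=0$ be the reformulation, by an NCP function, of the Karush-Kuhn-Tucker (KKT) system of a variational inequality. Qi (2006) gave a sufficient condition for the level set $\{z:\|H(z)\|\le\epsilon\}$ to be bounded. We locate the level at which boundedness is lost, for the minimum function and for every regular pseudo-smooth NCP function, including the Fischer-Burmeister function. Suppose that the inequalities are convex, the equalities are affine and the feasible set is nonempty and bounded. Then, for every continuous mapping, the level set is bounded if and only if $\epsilon$ is less than the distance of the constraints to infeasibility. A related criterion holds, except at one level, for generic smooth nonconvex constraints. For monotone problems with a solvable KKT system and linear or convex quadratic constraints, we find the exact threshold on unbounded feasible sets as well. Finally, we answer a question of Qi on small levels for monotone problems whose convex constraints are analytic or satisfy Slater's condition. The answer is a necessary and sufficient growth condition on the constraint gradients. Convex polynomials satisfy it, while the constraint $e^{x_1}-x_2\le0$ does not.

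**Mathematics Subject Classifications.** Primary: 90C33; Secondary: 65H10, 90C31.

**Key words:** distance to infeasibility, level sets, merit function, NCP function, variational inequalities

## 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuous, let $g:\Re^n\to\Re^p$ and $h:\Re^n\to\Re^q$ be continuously differentiable, and put
$$X=\{x: g(x)\le0,\ h(x)=0\}.$$
A point $x\in X$ solves the variational inequality VI$(X,F)$ if $F(x)^T(x'-x)\ge0$ for all $x'\in X$. Write $z=(x,u,v)$, $P=\{1,\dots,p\}$ and
$$L(z)=F(x)+\nabla g(x)u+\nabla h(x)v,$$
where the columns of $\nabla g$ and $\nabla h$ are the gradients of the constraints. An *NCP function* is a function $\phi:\Re^2\to\Re$ that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. With such a function, the KKT system of VI$(X,F)$ becomes
$$H(z):=\big(L(z),\ (\phi(u_j,-g_j(x)))_{j\in P},\ h(x)\big)=0. \tag{1.1}$$
Standard choices are $\phi_{\min}(a,b)=\min\{a,b\}$ and the Fischer-Burmeister function $\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}$. Throughout, $\phi$ is *metrically equivalent* to $\phi_{\min}$: for some $c_1,c_2>0$,
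$$c_1^{-1}|\phi_{\min}|\le|\phi|\le c_2|\phi_{\min}|. \tag{1.2}$$

Damped Newton methods for (1.1) decrease the Euclidean norm $\|H\|$. Their iterates therefore stay in a level set
$$Z_\epsilon=\{z:\|H(z)\|\le\epsilon\},$$
and they have an accumulation point if this set is bounded. We denote by $Y_\epsilon$ the projection of $Z_\epsilon$ onto the $x$-space.

Qi [10] studied $Z_\epsilon$ through the set $\bar X_\epsilon\supset Y_\epsilon$ of all $x$ for which some $(u,v)$ satisfies
$$\|L(z)\|\le\epsilon,\qquad |\min\{u_j,-g_j(x)\}|\le c_1\epsilon,\qquad |h_i(x)|\le\epsilon\quad\text{for all } i,j. \tag{1.3}$$
His *$\epsilon$-Mangasarian-Fromovitz condition* at $x$ says that $\nabla g(x)\alpha+\nabla h(x)\beta=0$ has no nonzero solution with $\alpha\ge0$ and $\alpha_j=0$ whenever $|g_j(x)|>c_1\epsilon$. He proved that $Z_\epsilon$ is bounded if $\bar X_\epsilon$ is bounded and this condition holds on its closure [10, Theorem 2.2]. He stated a converse for $\phi_{\min}$ [10, Theorem 2.3]. He also asked when boundedness of $\bar X_0$ implies that of $\bar X_\epsilon$ for small $\epsilon$.

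The other results known to us treat special structures or restrict the sign of the multipliers. Tseng [14] proved (1.2) for $\phi_{FB}$ and obtained bounded level sets for strongly monotone complementarity problems. For $P_0$ complementarity and box constrained problems, a nonempty bounded solution set gives bounded level sets at small levels [7, 11]. Andreani and Martínez [1, 2] obtained bounded level sets, with essentially no assumption on $F$, when $X$ is a box or a simplex. For a box their result holds below a level fixed by the side lengths, and it is the closest predecessor of our Theorem 3.1. An extended Mangasarian-Fromovitz condition is used in [6] to bound interior point iterates. Small residual level sets of convex-linear minimax problems, with nonnegative dual variables, are shown to be bounded in [15]. In (1.1) the multipliers may be negative, and with nonlinear constraints this destroys the monotonicity of $L$ in $x$.

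Three questions remain. At which level does $Z_\epsilon$ become unbounded? Is there an exact criterion for $\phi_{FB}$? When does a bounded solution set force small level sets to be bounded?

Our exact criteria hold for $\phi_{\min}$ and for all regular pseudo-smooth NCP functions in the sense of [10]. In Section 2 we weaken the hypothesis of Qi's Theorem 2.2. We prove a converse, at all levels but one, under a rank condition that generic smooth constraints satisfy.

Section 3 contains the main result. For convex $g$, affine $h$ and nonempty bounded $X$, the set $Z_\epsilon$ is bounded if and only if $\epsilon$ is less than the distance to infeasibility, whatever $F$ is. This also shows that the necessity part of [10, Theorem 2.3] is incorrect as stated.

In Section 4, $X$ may be unbounded, $F$ is monotone and the KKT system is solvable. We find the exact threshold for linear and convex quadratic constraints. For convex polynomial constraints of degree $m$ we find it within a factor $m^2$. In Section 5 we answer Qi's question for monotone $F$ and convex constraints that are analytic or satisfy Slater's condition. Section 6 has some final comments.

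## 2. Level Sets under General Constraints

**DEFINITION 2.1** (Type of an NCP function). Let $\gamma>0$. An NCP function satisfying (1.2) is *of type $\gamma$* if it is nondecreasing in each variable and, for real $a$ and $b$,
$$\phi(a_k,b_k)\to\gamma b\ \text{ if } (a_k,b_k)\to(+\infty,b),\qquad \phi(a_k,b_k)\to a\ \text{ if } (a_k,b_k)\to(a,+\infty). \tag{2.1}$$

For such a function, monotonicity and (2.1) give
$$\phi(a,b)\le\min\{a,\gamma b\}\ \text{ on }\Re^2,\qquad \phi\ge0\ \text{ on }\Re^2_+. \tag{2.2}$$

Clearly $\phi_{\min}$ is of type 1. A regular pseudo-smooth NCP function [10, Definition 3.2] is continuous, positively homogeneous and continuously differentiable off the origin. It satisfies $\nabla\phi\ge0$, $\nabla\phi(0,1)=(1,0)^T$ and $\nabla\phi(1,0)=(0,\gamma)^T$ for some $\gamma>0$. Here $\gamma=1$ for $\phi_{FB}$, and $\gamma=2$ for the function introduced in [10, Section 5].

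**PROPOSITION 2.1.** *A regular pseudo-smooth NCP function with $\nabla\phi(1,0)=(0,\gamma)^T$ is of type $\gamma$.*

*Proof.* Monotonicity follows from $\nabla\phi\ge0$. The identities $\phi(a,b)=a\phi(1,b/a)$ for $a>0$ and $\phi(a,b)=b\phi(a/b,1)$ for $b>0$ give (2.1). They also show that $|\phi/\phi_{\min}|$ extends to a positive continuous function on the unit circle, with values $\gamma$ at $(1,0)$ and $1$ at $(0,1)$. Homogeneity then gives (1.2). □

For $\eta>0$ let $X_\eta=\{x: g_j(x)\le\eta\ (j\in P),\ \|h(x)\|\le\eta\}$. By (1.2), every $z\in Z_\epsilon$ satisfies
$$x\in X_{(1+c_1)\epsilon},\qquad u_j\ge-c_1\epsilon,\qquad |g_j(x)|\le c_1\epsilon\ \text{ if } u_j>c_1\epsilon. \tag{2.3}$$
Hence every sequence in $Z_\epsilon$ has a subsequence along which, for some $J\subset P$ and finite limits $y_j,s_j,w$,
$$u_j^k\to\infty,\ \ g_j(x^k)\to y_j\ \ (j\in J),\qquad u_j^k\to s_j\ \ (j\notin J),\qquad h(x^k)\to w. \tag{2.4}$$

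For a right-hand side $\xi=(y,w)\in\Re^p\times\Re^q$, put
$$X(\xi)=\{x:g(x)\le y,\ h(x)=w\},\qquad \|\xi\|_\gamma=(\gamma^2\|y\|^2+\|w\|^2)^{1/2}.$$

**DEFINITION 2.2** (Singular triple). A triple $(x,\alpha,\beta)$ is *singular* if $\alpha\ge0$, $(\alpha,\beta)\ne0$ and $\nabla g(x)\alpha+\nabla h(x)\beta=0$. Its *right-hand side* $\xi=(y,w)$ is given by
$$w=h(x),\qquad y_j=g_j(x)\ \text{ if }\alpha_j>0,\qquad y_j=\max\{g_j(x),0\}\ \text{ if }\alpha_j=0,$$
and its *level* is $\|\xi\|_\gamma$. The infimum of the levels of all singular triples is denoted by $\sigma$, with $\inf\emptyset=\infty$. When $g,h\in C^2$, the triple is *nondegenerate* if the matrix
$$\Big[\ \textstyle\sum_j\alpha_j\nabla^2g_j(x)+\sum_i\beta_i\nabla^2h_i(x),\quad (\nabla g_j(x))_{\alpha_j>0},\quad \nabla h(x)\ \Big]$$
has rank $n$.

Thus $\sigma$ is the distance from $0$ to the set of $\xi$ for which the Mangasarian-Fromovitz constraint qualification fails somewhere on $X(\xi)$. These $\xi$ are the singular perturbations of [4]. The next proof refines the normalization argument of [10].

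**THEOREM 2.1.** *Let $\phi$ be of type $\gamma$, or let $\phi$ merely satisfy (1.2) and take $\gamma=1/c_1$. Suppose that $Y_\epsilon$ is bounded and that every singular triple with $x\in\operatorname{cl}Y_\epsilon$ has level greater than $\epsilon$. Then $Z_\epsilon$ is bounded.*

*Proof.* Otherwise there are $z^k\in Z_\epsilon$ with $x^k\to x$, $\|(u^k,v^k)\|\to\infty$ and $(u^k,v^k)/\|(u^k,v^k)\|\to(\alpha,\beta)$. By (2.3), $\alpha\ge0$. Dividing $L(z^k)$ by $\|(u^k,v^k)\|$ shows that $(x,\alpha,\beta)$ is singular.

Under either assumption on $\phi$, we have $|\phi(u_j^k,-g_j(x^k))|\ge\gamma\max\{g_j(x^k),0\}$ for every $j$. If $\alpha_j>0$, then $u^k_j\to\infty$, so the lower limit of $|\phi(u_j^k,-g_j(x^k))|$ is at least $\gamma|g_j(x)|$. The level of the triple is therefore at most $\liminf\|H(z^k)\|\le\epsilon$, a contradiction. □

This contains [10, Theorem 2.2]. Indeed, $Y_\epsilon\subset\bar X_\epsilon$, and for $\gamma=1/c_1$ a singular triple of level at most $\epsilon$ violates the $\epsilon$-Mangasarian-Fromovitz condition.

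**THEOREM 2.2.** *Let $\phi$ be of type $\gamma$ and let $g,h\in C^2$. If some nondegenerate singular triple has level less than $\epsilon$, then $Z_\epsilon$ is unbounded for every continuous $F$.*

*Proof.* Let $(x,\alpha,\beta)$ be the triple. Put $J=\{j:\alpha_j>0\}$ and $J'=\{j\notin J:g_j(x)>0\}$. The $C^1$ map
$$\Psi(x',\alpha'_J,\beta')=\sum_{j\in J}\alpha'_j\nabla g_j(x')+\nabla h(x')\beta'$$
vanishes at $(x,\alpha_J,\beta)$ and has a surjective derivative there. So it has a continuous right inverse $r\mapsto(x(r),\alpha_J(r),\beta(r))$, defined on a closed ball $B$ about $0$ and sending $0$ to $(x,\alpha_J,\beta)$. For large $t$, the map
$$r\mapsto-\frac1t\Big[F(x(r))+\sqrt t\sum_{j\in J'}\nabla g_j(x(r))\Big]$$
sends $B$ into itself. By Brouwer's theorem it has a fixed point $r_t$, and $r_t\to0$ as $t\to\infty$.

Define $z_t$ to have $x$-part $x(r_t)$ and $v=t\beta(r_t)$. Let $u_j=t\alpha_j(r_t)$ on $J$, $u_j=\sqrt t$ on $J'$, and $u_j=0$ elsewhere. Then $L(z_t)=0$ and $\|z_t\|\to\infty$. By (2.1), $|\phi(u_j,-g_j(x(r_t)))|$ tends to $\gamma|g_j(x)|$ for $j\in J\cup J'$. By (1.2) it tends to $0$ for the other indices. Hence $\|H(z_t)\|$ tends to the level of the triple, and $z_t\in Z_\epsilon$ for large $t$. □

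**THEOREM 2.3.** *Let $\phi$ be of type $\gamma$, let $g,h\in C^2$, and suppose that all singular triples are nondegenerate. Then, for every continuous $F$ and every positive $\epsilon\ne\sigma$,*
$$Z_\epsilon\text{ is bounded}\iff Y_\epsilon\text{ is bounded and }\epsilon<\sigma.$$
*If $g,h\in C^\infty$, the nondegeneracy assumption holds for the constraint map $x\mapsto(g(x),h(x))+Mx$ for almost every $M\in\Re^{(p+q)\times n}$.*

*Proof.* The equivalence follows from Theorems 2.1 and 2.2. For the last claim, fix $J\subset P$. Form $\Psi$ for the perturbed constraints on the open set where $\alpha'_J>0$ and $(\alpha'_J,\beta')\neq0$. It depends on $M$ through the term $M^T\lambda$, where $\lambda\ne0$ is $(\alpha'_J,\beta')$ extended by zeros. Its derivative with respect to $M$ is therefore surjective. By the transversality theorem [9, Chapter 2], $0$ is a regular value of $\Psi$ for almost every $M$. This says that the singular triples whose $\alpha$ has support $J$ are nondegenerate. There are finitely many sets $J$. □

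**EXAMPLE 2.1.** Nondegeneracy cannot simply be omitted. Let $n=1$, $F\equiv1$, $g(x)=(x^3,-x-1)$, $\phi=\phi_{\min}$ and $\epsilon=1/8$. Then $\sigma=0$ and $Y_\epsilon$ is bounded. If $z\in Z_\epsilon$ had $u_1>\epsilon$, then $|x|\le1/2$, so $|u_2|\le\epsilon$ and $L(z)=1+3u_1x^2-u_2>\epsilon$. Thus $|u_1|\le\epsilon$ on $Z_\epsilon$, and the bound on $L$ shows that $Z_\epsilon$ is bounded.

## 3. Convex Constraints and the Distance to Infeasibility

From now on, **each $g_j$ is convex, $h$ is affine and $X\neq\emptyset$.** We use the following standard facts.

- All the sets $X_\eta$ have the same recession cone $D$ as $X$. In particular they are bounded if $X$ is [13, Section 8].
- A continuous variational inequality on a nonempty closed convex set has a solution if the set is bounded. It also has one if $F(x)^T(x-\bar x)>0$ for some feasible $\bar x$ and all feasible $x$ of large norm. For monotone $F$ the solution set is convex [8, Chapter 2].
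- Under Slater's condition, that is, when some feasible point satisfies all inequalities strictly, every solution has KKT multipliers [13, Theorem 28.2].

The set $\mathcal C=\{\xi:X(\xi)\ne\emptyset\}$ is convex and is stable under increasing $y$. Define the *distance to infeasibility*
$$\rho=\inf\{\|\xi\|_\gamma: X(\xi)=\emptyset\}\in[0,\infty].$$
This is a right-hand side version of Renegar's notion [12]. It does not involve $F$. It is positive exactly when Slater's condition holds and the $\nabla h_i$ are linearly independent.

We call $z$ a *$\xi$-KKT point* if
$$L(z)=0,\quad x\in X(\xi),\quad u\ge0,\quad u^T(g(x)-y)=0.$$

**LEMMA 3.1.** *We have $\sigma\ge\rho$. If $\xi\notin\operatorname{int}\mathcal C$, then the set of $\xi$-KKT points is empty or unbounded.*

*Proof.* Let $(x,\alpha,\beta)$ be singular with right-hand side $\xi$. Then $x$ minimizes the convex function $\alpha^Tg+\beta^Th$, and the minimum is $\alpha^Ty+\beta^Tw$. So $\xi-t(\alpha,\beta)\notin\mathcal C$ for all $t>0$, and $\|\xi\|_\gamma\ge\rho$.

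Now let $z$ be a $\xi$-KKT point with $\xi\notin\operatorname{int}\mathcal C$. There is $(\alpha,\beta)\ne0$ such that $\xi$ minimizes $(y',w')\mapsto\alpha^Ty'+\beta^Tw'$ over $\mathcal C$. Necessarily $\alpha\ge0$. For all $x'$,
$$\alpha^Tg(x')+\beta^Th(x')\ge\alpha^Ty+\beta^Tw\ge\alpha^Tg(x)+\beta^Th(x).$$
Hence $\nabla g(x)\alpha+\nabla h(x)\beta=0$ and $\alpha^T(g(x)-y)=0$. So $(x,u+t\alpha,v+t\beta)$ is a $\xi$-KKT point for every $t\ge0$. □

**DEFINITION 3.1** (Bounded radial slope). We say that $g$ has *bounded radial slope* on $X_\eta$ if there is $\kappa$ such that
$$\nabla g_j(x)^Tx\le\kappa(1+\|x\|)\qquad\text{for all }x\in X_\eta,\ j\in P.$$

This holds if $X$ is bounded or if $g$ is Lipschitz. By part (iii) of the next lemma, it also holds for convex polynomials.

**LEMMA 3.2.** *Let $j\in P$.*

(i) *We have $\nabla g_j(x)^Tx\ge\nabla g_j(0)^Tx$, and $\|\nabla g_j(x)\|=o(\|x\|+|\nabla g_j(x)^Tx|)$ as $\|x\|\to\infty$.*

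(ii) *If $g$ has bounded radial slope on $X_\eta$, then $|\nabla g_j(x)^T(x-\bar x)|\le C(1+\|x\|)$ for $x\in X_\eta$, with one constant $C$ for all $\bar x$ in a given bounded set.*

(iii) *Let $g_j$ be a polynomial of degree at most $m$. Put $\Lambda=1$ if $m\le2$ and $\Lambda=m^2$ otherwise. Then, for some constant $C$,*
$$\nabla g_j(x)^Tx\le\Lambda|\nabla g_j(0)^Tx|+C\qquad(x\in X_\eta).$$

*Proof.* (i) The first claim is the monotonicity of $\nabla g_j$. For $\|x'\|\le R$, convexity gives
$$\nabla g_j(x)^Tx'\le g_j(x')-g_j(x)+\nabla g_j(x)^Tx,\qquad -g_j(x)\le-g_j(0)+\|\nabla g_j(0)\|\,\|x\|.$$
Maximizing over $x'$ yields
$$R\|\nabla g_j(x)\|\le C_R+\|\nabla g_j(0)\|\,\|x\|+|\nabla g_j(x)^Tx|.$$
Since $R$ is arbitrary, the second claim follows.

(ii) By (i), both $|\nabla g_j(x)^Tx|$ and $\|\nabla g_j(x)\|$ are $O(1+\|x\|)$ on $X_\eta$.

(iii) Let $\pi(t)=g_j(tx)$, so that $\pi'(1)=\nabla g_j(x)^Tx$ and $\pi'(0)=\nabla g_j(0)^Tx$. By convexity,
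$$g_j(0)-|\pi'(0)|\le\pi(t)\le\max\{g_j(0),\eta\}\qquad(0\le t\le1).$$
If $m\le2$, use the identity $\pi'(1)=2(\pi(1)-\pi(0))-\pi'(0)$. Otherwise use Markov's inequality [5, Chapter 5], which on $[0,1]$ gives $|\pi'(1)|\le m^2(\max\pi-\min\pi)$. □

Call $F$ *coercive* if $F(x)^T(x-\bar x)/\|x\|\to\infty$ as $\|x\|\to\infty$, for every $\bar x$. Strongly monotone maps are coercive.

**THEOREM 3.1.** *Let $\phi$ be of type $\gamma$, let $F$ be continuous and let $\epsilon>0$. Suppose that either*

(a) *$X$ is bounded, or*

(b) *$F$ is coercive and $g$ has bounded radial slope on every $X_\eta$.*

*Then $Z_\epsilon$ is bounded if and only if $\epsilon<\rho$.*

*Proof.* *Sufficiency.* Let $\epsilon<\rho$, and suppose that $z^k\in Z_\epsilon$ and $\|z^k\|\to\infty$. We may assume (2.4). Put $y_j=0$ for $j\notin J$. By (2.1), $\|(y,w)\|_\gamma\le\epsilon$, so $(y,w)\in\operatorname{int}\mathcal C$.

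Write $v^k=\|v^k\|\beta^k$ with unit vectors $\beta^k$, and assume $\beta^k\to\beta$. (If $q=0$, omit all terms involving $v$ and $h$.) For small $\tau>0$ there is $\bar x$ with
$$g_j(\bar x)\le y_j-2\tau\quad(j\in P),\qquad h(\bar x)=w-2\tau\beta.$$
For large $k$ we then have
$$\nabla g_j(x^k)^T(x^k-\bar x)\ge g_j(x^k)-g_j(\bar x)\ge\tau\quad(j\in J),$$
$$(v^k)^T(h(x^k)-h(\bar x))\ge\tau\|v^k\|.$$
Multiply $L(z^k)$ by $x^k-\bar x$, and bound the terms with $j\notin J$ by Lemma 3.2(ii). This gives
$$F(x^k)^T(x^k-\bar x)+\tau\Big(\sum_{j\in J}u_j^k+\|v^k\|\Big)\le C(1+\|x^k\|). \tag{3.1}$$
The sequence $x^k$ is bounded: by (2.3) in case (a), and by (3.1) and coercivity in case (b). Then (3.1) bounds the remaining multipliers, a contradiction.

*Necessity.* Let $\epsilon\ge\rho$, and suppose that $Z_\epsilon$ is bounded. We first choose right-hand sides $\xi_t$, $0\le t\le1$.

If $\rho>0$, take $\xi_1=(y,w)\notin\operatorname{int}\mathcal C$ with $\|\xi_1\|_\gamma=\rho$, and put $\xi_t=t\xi_1$. Replacing $y$ by $\min\{y,0\}$ keeps $\xi_1$ outside $\operatorname{int}\mathcal C$, so $y\le0$ by minimality of the norm. At a $\xi_t$-KKT point we have $u_j\ge0$ and $-g_j(x)\ge0$, and either $u_j=0$ or $-g_j(x)=t|y_j|$. By (2.2), $0\le\phi(u_j,-g_j(x))\le\gamma t|y_j|$. Hence $\|H(z)\|\le t\rho\le\epsilon$.

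If $\rho=0$, put $\xi_t=((1-t)\mathbf 1,0)$, where $\mathbf 1$ is the vector of ones. By (1.2), a $\xi_t$-KKT point satisfies $\|H(z)\|\le c_2\sqrt p\,(1-t)$.

In both cases $\xi_1\notin\operatorname{int}\mathcal C$, and all $\xi_t$-KKT points lie in $Z_\epsilon$ when $t\le1$ is close to $1$. For $t<1$, the system defining $X(\xi_t)$ satisfies Slater's condition, and VI$(X(\xi_t),F)$ has a solution by (a) or (b). So a $\xi_t$-KKT point $z_t$ exists.

As $Z_\epsilon$ is bounded, $z_t$ has a cluster point as $t\uparrow1$, and this is a $\xi_1$-KKT point. By Lemma 3.1, the $\xi_1$-KKT points form an unbounded subset of $Z_\epsilon$, a contradiction. □

**EXAMPLE 3.1.** Let $p=n+1$, $q=0$, $g_j(x)=-x_j-1$ for $j\le n$, and $g_p(x)=\sum_jx_j-1$. Then $X(y)\ne\emptyset$ exactly when $\sum_jy_j\ge-p$, so $\rho=\gamma\sqrt{n+1}$. For both $\phi_{\min}$ and $\phi_{FB}$, and for every continuous $F$, the set $Z_\epsilon$ is bounded exactly when $\epsilon<\sqrt{n+1}$.

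Now take $F\equiv0$. Then $0\in\bar X_\epsilon$, $g_j(0)=-1$ and $\sum_j\nabla g_j=0$. So the $\epsilon$-Mangasarian-Fromovitz condition fails at $0$ whenever $\epsilon\ge1/c_1$. The ratio between the true threshold and the one certified by [10, Theorem 2.2] is thus unbounded in $n$.

For $\phi_{\min}$ and $1\le\epsilon<\sqrt{n+1}$, the example also contradicts the necessity part of [10, Theorem 2.3]. The argument there bounds the residuals one at a time, as in (1.3), whereas $\|H\|^2$ adds their squares.

## 4. Monotone Problems with Polynomial Constraints

If $X$ is unbounded and $F$ is not coercive, the threshold depends on $F$. In this section $F$ is monotone on $\Re^n$, each $g_j$ is a convex polynomial of degree at most $m$, and $\Lambda$ is as in Lemma 3.2.

Let $A=\nabla g(0)^T$ and $d\in D$. The convex polynomial $t\mapsto g_j(x+td)$ is nonincreasing, hence affine. Its slope is the value at $d$ of the recession function of $g_j$, which does not depend on $x$ [13, Theorems 8.5 and 8.6]. Thus
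$$\nabla g(x)^Td=Ad\le0,\qquad \nabla h(x)^Td=0\qquad(x\in\Re^n,\ d\in D). \tag{4.1}$$
For $e=(d,\alpha,\beta)\in D\times\Re^p_+\times\Re^q$, put
$$S(e)=\sup_{x\in\Re^n}\big[F(x)^Td-\alpha^Tg(x)-\beta^Th(x)\big],$$
$$N(e)=\big(\|d\|^2+\|Ad\|^2+\gamma^{-2}\|\alpha\|^2+\|\beta\|^2\big)^{1/2},$$
and define
$$\delta=\inf\{S(e):e\in D\times\Re^p_+\times\Re^q,\ N(e)=1\}.$$
Since $S$ is lower semicontinuous, the infimum is attained when it is finite.

**THEOREM 4.1.** *Let $\phi$ be of type $\gamma$, let $F$ and $g$ be as above, and suppose that $Z_0\ne\emptyset$. Then $Z_\epsilon$ is bounded if $\epsilon<\delta/\Lambda$ and unbounded if $\epsilon\ge\delta$. In particular, for linear and convex quadratic constraints, $Z_\epsilon$ is bounded if and only if $\epsilon<\delta$.*

*Proof.* *Step 1: if $Z_\epsilon$ is unbounded, then $\delta\le\Lambda\epsilon$.* Take $z^k\in Z_\epsilon$ with $\|z^k\|\to\infty$ that satisfy (2.4). After passing to a subsequence,
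$$\frac{z^k}{\|z^k\|}\to e=(d,\alpha,\beta),\qquad L(z^k)\to r,$$
$$\phi(u_j^k,-g_j(x^k))\to\varphi_j,\qquad \frac{\nabla g_j(x^k)^Tx^k}{\|z^k\|}\to\lambda_j.$$
By (2.3), $d\in D$ and $\alpha\ge0$, and $\alpha_j=0$ for $j\notin J$. Also $\|r\|^2+\|\varphi\|^2+\|w\|^2\le\epsilon^2$, and $\varphi_j=-\gamma y_j$ for $j\in J$. Lemma 3.2(i) and (iii) give
$$|\lambda_j|\le\Lambda|(Ad)_j|,\qquad \nabla g_j(x^k)/\|z^k\|\to0.$$

We claim that
$$-s_j\lambda_j\le|\varphi_j|\,|\lambda_j|\qquad(j\notin J). \tag{4.2}$$
If $s_j<0$, then $\varphi_j\le s_j$ by (2.2), and (4.2) follows. If $s_j>0$ and $\lambda_j<0$, then $g_j(x^k)\le g_j(0)+\nabla g_j(x^k)^Tx^k\to-\infty$, so $\varphi_j=s_j$ by (2.1). In the remaining cases the left side of (4.2) is not positive.

Fix $\bar x\in\Re^n$. By monotonicity of $F$ and convexity of $g_j$, for large $k$,
$$\begin{aligned}L(z^k)^T(x^k-\bar x)\ge{}&F(\bar x)^T(x^k-\bar x)+\sum_{j\in J}u_j^k\big(g_j(x^k)-g_j(\bar x)\big)\\&+\sum_{j\notin J}u_j^k\nabla g_j(x^k)^T(x^k-\bar x)+(v^k)^T\big(h(x^k)-h(\bar x)\big).\end{aligned}$$
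Divide by $\|z^k\|$, let $k\to\infty$ and use (4.2). We obtain
$$F(\bar x)^Td-\alpha^Tg(\bar x)-\beta^Th(\bar x)\le r^Td+\sum_{j\in J}|\varphi_j|\frac{\alpha_j}{\gamma}+\Lambda\sum_{j\notin J}|\varphi_j|\,|(Ad)_j|-\beta^Tw.$$
By the Cauchy-Schwarz inequality, the right side is at most $\Lambda\epsilon N(e)$. Thus $S(e)\le\Lambda\epsilon N(e)$. Since $e\ne0$ and $S$ is positively homogeneous, $\delta\le\Lambda\epsilon$.

*Step 2: if $\delta<\infty$, then $Z_\delta$ is unbounded.* Let $e=(d,\alpha,\beta)$ satisfy $N(e)=1$ and $S(e)=\delta$. For $t\ge0$ consider the system
$$L(z)=td,\qquad h(x)=-t\beta,\qquad 0\le u+tAd\ \perp\ -g(x)-t\gamma^{-2}\alpha\ge0. \tag{4.3}$$
If $z$ solves (4.3), then (4.1) gives
$$F(x)^Td=t\|d\|^2-u^TAd\ge t\big(\|d\|^2+\|Ad\|^2\big).$$
Adding $-\alpha^Tg(x)\ge t\gamma^{-2}\|\alpha\|^2$ and $-\beta^Th(x)=t\|\beta\|^2$, we find $S(e)\ge t$. So (4.3) has no solution for $t>\delta$. It has one for $t=0$, so $\delta\ge0$.

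At a solution of (4.3), both $u_j$ and $-g_j(x)$ are nonnegative, and either $u_j=t|(Ad)_j|$ or $-g_j(x)=t\gamma^{-2}\alpha_j$. By (2.2),
$$0\le\phi(u_j,-g_j(x))\le t\max\{|(Ad)_j|,\ \alpha_j/\gamma\}.$$
Hence $\|H(z)\|\le tN(e)=t$. All solutions of (4.3), for all $t\ge0$, therefore lie in $Z_\delta$.

The map $T(z)=(L(z),-g(x),-h(x))$ is monotone on $K=\Re^n\times\Re^p_+\times\Re^q$, because
$$\begin{aligned}(T(z)-T(\bar z))^T(z-\bar z)={}&(F(x)-F(\bar x))^T(x-\bar x)\\&+u^T\big[g(\bar x)-g(x)-\nabla g(x)^T(\bar x-x)\big]\\&+\bar u^T\big[g(x)-g(\bar x)-\nabla g(\bar x)^T(x-\bar x)\big].\end{aligned}$$
In the variable $\zeta=(x,u+tAd,v)$, system (4.3) is VI$(K,T_t)$, where
$$T_t(\zeta)=T\big(\zeta-t(0,Ad,0)\big)-t(d,\gamma^{-2}\alpha,\beta).$$
Since $Ad\le0$, the map $T_t$ is monotone on $K$.

Suppose that $Z_\delta$ is bounded. Then there is $R$ such that, for every $t\ge0$, all solutions of VI$(K,T_t)$ satisfy $\|\zeta\|\le R$. Let $\Sigma_t$ be the solution set of the variational inequality for $T_t$ on $K\cap\{\|\zeta\|\le R+1\}$. It is nonempty and convex, and $t\mapsto\Sigma_t$ has a closed graph.

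A point of $\Sigma_t$ of norm less than $R+1$ solves VI$(K,T_t)$, and so has norm at most $R$. By convexity, $\Sigma_t$ lies either in the ball of radius $R$ or on the sphere of radius $R+1$. These alternatives split $[0,\infty)$ into two disjoint closed sets. The first contains $0$, so it is all of $[0,\infty)$. Then (4.3) is solvable for $t>\delta$, a contradiction. □

**EXAMPLE 4.1.** Consider a solvable linear program, with $F\equiv c$, $g(x)=Ax-a$ and $q=0$. Here $S(e)=c^Td+a^T\alpha$ if $A^T\alpha=0$, and $S(e)=\infty$ otherwise. In the first case both terms are nonnegative. With Farkas' lemma, this gives the exact threshold
$$\delta=\min\Big\{\rho,\ \inf_{Ad\le0,\ d\neq0}\frac{c^Td}{(\|d\|^2+\|Ad\|^2)^{1/2}}\Big\}.$$

## 5. Boundedness of $\bar X_\epsilon$ for Small $\epsilon$

We turn to Qi's question. In this section $\phi$ need only satisfy (1.2). Let $I$ be the set of $j$ for which $g_j$ vanishes identically on $X$. We assume:

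**(A)** $g_j$ is real analytic for each $j\in I$.

This holds for analytic constraints. It also holds under Slater's condition, since then $I=\emptyset$.

Under Slater's condition, $\bar X_0$ is the solution set of VI$(X,F)$. Without that condition, boundedness must be assumed of the solution set and not just of $\bar X_0$. To see this, take $g(x)=x_1^2$ and $F(x)=(x_2,-x_1)$. Then $\bar X_0=\{0\}$. But the points $x=(-\tau,t)$ with $u=t/(2\tau)$, where $t>0$ is arbitrary and $\tau>0$ is small, show that $\bar X_\epsilon$ is unbounded for every $\epsilon>0$.

The set $X^\circ=\{x\in X:g_j(x)<0\text{ for all }j\notin I\}$ is dense in $X$, by convexity. The next lemma is a form of the lower semicontinuity theorem for weakly analytic convex systems in [3]. We include a proof.

**LEMMA 5.1.** *Assume (A). Let $\bar x\in X^\circ$, $\xi^k\to0$ and $X(\xi^k)\ne\emptyset$. Then for large $k$ there are $\bar x^k\in X(\xi^k)$ with $\bar x^k\to\bar x$.*

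*Proof.* Write the affine hull of $X$ as $\bar x+V$, with $V$ a subspace. For $j\in I$, the function $g_j$ vanishes on $\bar x+V$ by analyticity. By convexity it is then invariant under translation by $V$ [13, Theorem 8.6]. So is $h$.

Let $\xi^k=(y^k,w^k)$, and let $\bar x^k$ be the orthogonal projection onto $\bar x+V^\perp$ of any point of $X(\xi^k)$. Then $h(\bar x^k)=w^k$, and $g_j(\bar x^k)\le y_j^k$ for $j\in I$.

Take any $\tau>0$ so small that $g_j<0$ on the closed ball $B(\bar x,\tau)$ for all $j\notin I$. Suppose that $\|\bar x^k-\bar x\|\ge\tau$ infinitely often. The points of the segments $[\bar x,\bar x^k]$ at distance $\tau$ from $\bar x$ then have a cluster point $x'$. By convexity $x'\in X$, so $x'-\bar x\in V\cap V^\perp=\{0\}$. This is impossible. Hence $\bar x^k\to\bar x$, and for $j\notin I$ we have $g_j(\bar x^k)<y_j^k$ when $k$ is large. □

**THEOREM 5.1.** *Under (A), the following statements are equivalent.*

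(a) *$g$ has bounded radial slope on $X_\eta$ for some $\eta>0$.*

(b) *For every continuous monotone $F:\Re^n\to\Re^n$ such that VI$(X,F)$ has a nonempty bounded solution set, $\bar X_\epsilon$ is bounded for all small $\epsilon>0$.*

*If (a) fails and $\hat x\in X$, then there is a convex $C^\infty$ function $f$ with the following properties. Its unique minimizer is $\hat x$, the matrix $\nabla^2f(\hat x)$ is positive definite, $F=\nabla f$ is coercive, and $Y_\epsilon$ is unbounded for every $\epsilon>0$.*

*Proof.* *Step 1: (a) implies (b).* Suppose not. By (1.3) there are $z^k$ with
$$\|x^k\|\to\infty,\qquad L(z^k)\to0,\qquad s^k:=\min\{u^k,-g(x^k)\}\to0,\qquad h(x^k)\to0,$$
where the minimum is taken componentwise. We may assume that $x^k\in X_\eta$ and $x^k/\|x^k\|\to d\in D$.

There is $\bar x\in X$ with $F(\bar x)^Td>0$; this is the classical recession argument, cf. [8, Section 2.3]. Otherwise, for a solution $x^*$, all $x\in X$ and all $t\ge0$,
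$$F(x)^T(x-x^*-td)\ge F(x)^T(x-x^*)\ge F(x^*)^T(x-x^*)\ge0.$$
By Minty's lemma, every point $x^*+td$ would then be a solution, contrary to boundedness. By continuity we may take $\bar x\in X^\circ$.

Put $\xi^k=(-s^k,h(x^k))$. Then $x^k\in X(\xi^k)$, so Lemma 5.1 gives $\bar x^k\in X(\xi^k)$ with $\bar x^k\to\bar x$. The vector $u^k-s^k$ is nonnegative and orthogonal to $g(x^k)+s^k$. Therefore
$$(u^k-s^k)^T\nabla g(x^k)^T(x^k-\bar x^k)\ge(u^k-s^k)^T\big(g(x^k)-g(\bar x^k)\big)\ge0.$$
Also $\nabla h(x^k)^T(x^k-\bar x^k)=0$. Using monotonicity and Lemma 3.2(ii), we get
$$\begin{aligned}F(\bar x^k)^T(x^k-\bar x^k)&\le F(x^k)^T(x^k-\bar x^k)\\&\le L(z^k)^T(x^k-\bar x^k)-(s^k)^T\nabla g(x^k)^T(x^k-\bar x^k)=o(\|x^k\|).\end{aligned}$$
Dividing by $\|x^k\|$ yields $F(\bar x)^Td\le0$, a contradiction.

*Step 2: construction of $f$.* Suppose that (a) fails. Then there are an index $j$, numbers $\eta_k\to0$ and points $x^k\in X_{\eta_k}$ with
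$$\|x^k\|\to\infty,\qquad t_k:=\nabla g_j(x^k)^Tx^k/\|x^k\|\to\infty.$$
Put
$$\mu_k=t_k^{-1/2},\qquad a^k=\mu_k\nabla g_j(x^k),\qquad M_k=(a^k)^Tx^k,\qquad \ell_k(x)=(a^k)^Tx-M_k/2.$$
Then $M_k/\|x^k\|\to\infty$, and $\|a^k\|/M_k\to0$ by Lemma 3.2(i). This has two consequences. First, $\ell_k\to-\infty$ uniformly on bounded sets. Second, $\ell_k\ge M_k/4$ on $B(x^k,1)$ for large $k$, so there $\ell_k$ eventually exceeds any given Lipschitz function.

Start with $f_0(x)=\sqrt{1+\|x-\hat x\|^2}$ and $B_0=B(\hat x,1)$. Suppose that a convex Lipschitz function $f_{i-1}\ge1$ and balls $B_0,\dots,B_{i-1}$ have been defined. Let $U_i=B(0,i)\cup B_0\cup\dots\cup B_{i-1}$. Choose $k_i$, larger than the earlier indices, such that
$$\ell_{k_i}<0\ \text{ on }U_i,\qquad \ell_{k_i}>f_{i-1}\ \text{ on }B_i:=B(x^{k_i},1).$$
Choose $R_i$ with $i\|x\|<R_i$ on $U_i\cup B_i$, and set
$$f_i(x)=\max\{f_{i-1}(x),\ \ell_{k_i}(x),\ i\|x\|-R_i\}.$$
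Then $f_i=f_{i-1}$ on $U_i$. Hence $f_\infty=\sup_if_i$ is finite and convex. It equals $f_0$ on $B_0$ and $\ell_{k_i}$ on $B_i$, and it grows superlinearly.

Let $f$ be the convolution of $f_\infty$ with an even $C^\infty$ probability density supported in $B(0,1/2)$. Then $f$ is convex and $C^\infty$, and $\nabla f(x^{k_i})=a^{k_i}$. Since $f_0$ is even about $\hat x$ and has a positive definite Hessian, $\nabla f(\hat x)=0$ and $\nabla^2f(\hat x)$ is positive definite. So $\hat x$ is the unique minimizer of $f$ and the unique solution of VI$(X,\nabla f)$. By Jensen's inequality $f\ge f_\infty$, and $\nabla f(x)^T(x-\bar x)\ge f(x)-f(\bar x)$ then shows that $F=\nabla f$ is coercive.

Define $z^i$ by $x=x^{k_i}$, $u_j=-\mu_{k_i}$, and all other multipliers zero. Then $L(z^i)=0$ and $\|h(x^{k_i})\|\le\eta_{k_i}$. Every component of $\min\{u,-g(x^{k_i})\}$ has absolute value at most $\max\{\mu_{k_i},\eta_{k_i}\}$. By (1.2), $H(z^i)\to0$. Thus $Y_\epsilon$, and with it $\bar X_\epsilon$, is unbounded for every $\epsilon>0$. In particular (b) fails. □

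By Lemma 3.2(iii), statement (b) holds for all convex polynomial constraints, with no constraint qualification. Step 2 also shows that the slope assumption in Theorem 3.1(b) cannot be dropped.

**COROLLARY 5.1.** *Let $F$ be monotone, let $g$ have bounded radial slope on some $X_\eta$, and let $Z_0$ be nonempty and bounded. Then $Z_\epsilon$ is bounded for all small $\epsilon>0$.*

*Proof.* Take $\gamma=1/c_1$. By Lemma 3.1, $0\in\operatorname{int}\mathcal C$, so $\sigma\ge\rho>0$ and Slater's condition holds. The solution set of VI$(X,F)$ is then $Y_0$, which is nonempty and bounded. By Theorem 5.1, $Y_\epsilon$ is bounded for small $\epsilon$. Now apply Theorem 2.1. □

**EXAMPLE 5.1.** Let $g(x)=e^{x_1}-x_2$ and $q=0$. At $x^k=(k,e^k)$ we have $g(x^k)=0$ and $\nabla g(x^k)^Tx^k=(k-1)e^k$, so (a) fails. Take $\hat x$ in the interior of $X$. Theorem 5.1 gives a smooth convex program whose only KKT point is $(\hat x,0)$, with a positive definite Hessian there. Yet $Z_\epsilon$ is unbounded for every $\epsilon>0$.

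Along the constructed sequence, the only nonzero residual is $\phi(-\mu_{k_i},0)$. The conclusion therefore holds for every continuous NCP function, whether or not it satisfies (1.2).

## 6. Concluding Remarks

Under the assumptions of Theorem 3.1, any method that decreases $\|H\|$ has bounded iterates when started at $z^0$ with $\|H(z^0)\|<\rho$. For a feasible $x^0$ we have $\|H(x^0,0,0)\|=\|F(x^0)\|$. Since $\rho$ does not depend on $F$, the starting condition can be met, when $\rho>0$, by multiplying $F$ by a small positive constant. This leaves the solution set unchanged. On the other hand, $\rho$ is finite when $X$ is bounded and $p\ge1$, so in that case the large level sets are always unbounded.

Three cases are not settled here. For nonconvex constraints, we do not decide the level $\epsilon=\sigma$, and we have no converse when the singular triples are degenerate. For monotone problems with polynomial constraints of degree $m>2$, Theorem 4.1 leaves the interval $[\delta/m^2,\delta)$ open. Finally, Theorem 5.1 does not cover constraints for which (A) fails.
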